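\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Rank}{rank}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kb}{\bar{k}}
\newcommand{\hx}{\hat{x}}

\title{\LARGE \bf
A Short Proof of the Normal Form for Two-Input Flat\\
Discrete-Time Systems at Regular Equilibria
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Diwold, Kolar and Sch\"oberl that a forward-flat discrete-time system with two inputs has a triangular normal form under state- and input transformations. The result is local. It concerns submersive systems without redundant inputs, around an equilibrium where the distributions of the flatness test and their intersections have constant dimension. The proof starts from the definition of flatness and uses only the Frobenius theorem and the implicit function theorem. It needs no decomposition into subsystems, and one rule for choosing coordinates replaces the case distinctions of the original algorithm. The condition on the intersections is used tacitly in the original proof. We show that it is necessary, and that the theorem is false without it.
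\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon on continuous-time systems \cite{FLMR}. A system is flat if its state and input are functions of a suitable output, with as many components as the input, and of finitely many derivatives of this output. Planning a trajectory then amounts to choosing a curve for the output.

In discrete time, shifts take over the role of the derivatives. We admit only forward-shifts, so that ``flat'' always means what is also called forward-flat or endogenously flat. The simplest such systems are the static feedback linearizable ones. They are recognized by a sequence of involutive distributions, and they become triangular when this sequence is straightened out, see \cite{Grizzle} and \cite{NvdS}.

Diwold, Kolar and Sch\"oberl \cite{DKS} extended the triangular form to flat systems with two inputs. Their proof has three stages. First, a flat system splits into a smaller flat subsystem and a dynamic feedback \cite{KSD}. Second, repeating this decomposition and removing redundant inputs along the way yields a test for flatness in terms of two sequences of distributions $D_k$ and $\Delta_k$ \cite{KDS}. The later tests of \cite{SL} and \cite{KSS} also rest on repeated decompositions. Third, an algorithm straightens out $D_0,D_1,\dots$ one after the other. It constructs coordinates from flows, carries a complementary variable from step to step, and distinguishes two cases in the first step and three in every further one \cite[Algorithm~2]{DKS}.

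In this paper, two short arguments replace these three stages. The first shows that the columns of the Jacobian matrix of the flat parameterization of the state lie in the distributions $\Delta_k$. This gives the required half of the test at once (Theorem~\ref{thm:test}). The second treats the $D_k$ in descending order. A single first integral of the last distribution that is not yet straightened out also straightens out its predecessors, down to the place where it can be introduced as a state or an input (Lemma~\ref{lem:straight}). No result of \cite{DKS}, \cite{KSD} or \cite{KDS} is assumed.

We obtain the complete conclusion of \cite[Theorem~4]{DKS}, with the same blocks of variables, and also the final normal form. We work with submersive systems without redundant inputs, near an equilibrium, and under two constant dimension conditions. The first, (R1), is the standing assumption of \cite{KDS}, on which \cite{DKS} builds. The second, (R2), is not stated in \cite{DKS} but is used in its proof. Since (R2) follows from the conclusion, it excludes no case in which the conclusion is true. An example shows that it cannot be omitted.

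Several ingredients are taken from earlier work. Differentiating the parameterized system equations and freezing the future inputs is the idea of \cite[Theorem~6]{KSD}, where it is applied to a highest shift of the flat output. We apply it to all shifts in turn. The lower shifts also appear in the stepwise reduction of \cite{SL}. Lemmas~\ref{lem:basic} and \ref{lem:indep} are known from \cite{KDS} and \cite{KSD}. Reading off the triangular form and eliminating the redundant input follow \cite{NvdS} and \cite{DKS}.

Section~\ref{sec:flat} introduces the distributions and derives the necessary condition for flatness. Section~\ref{sec:coord} constructs the coordinates, and Section~\ref{sec:tri} deduces the triangular form and the normal form. Section~\ref{sec:ex} illustrates the construction and the role of (R2).

\section{Flatness of Discrete-Time Systems}\label{sec:flat}

We study systems
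\begin{equation}
x^{+}=f(x,u)\,,\quad \dim(x)=n\,,\quad\dim(u)=m\,,\label{eq:sys}
\end{equation}
where $f:\mathcal{X}\times\mathcal{U}\to\mathcal{X}$ is smooth, $\Rank(\partial_{(x,u)}f)=n$ and $\Rank(\partial_{u}f)=m$. All statements refer to a sufficiently small neighborhood of an equilibrium $p=(x_e,u_e)$. On functions of finitely many of the variables $x,u,u_{[1]},u_{[2]},\dots$, defined near $(x_e,u_e,u_e,\dots)$, the forward-shift acts by
\[
(\delta h)(x,u,u_{[1]},\dots)=h(f(x,u),u_{[1]},u_{[2]},\dots)\,.
\]

\begin{defn}
The system \eqref{eq:sys} is flat around $p$ if there is an $m$-tuple $y=\varphi(x,u,\dots,u_{[q]})$, called a flat output, whose shifts $y_{[\alpha]}=\delta^{\alpha}y$ satisfy
\begin{equation}
x=F_x(y,\dots,y_{[r-1]})\,,\quad u=F_u(y,\dots,y_{[r]})\label{eq:param}
\end{equation}
for some $r$ and smooth maps $F_x$, $F_u$.
\end{defn}

A vector field $v$ on an open subset of $\mathcal{X}\times\mathcal{U}$ is projectable if $f_*v=w\circ f$ for a vector field $w$ on an open subset of $\mathcal{X}$. With $\pi(x,u)=x$ and $\Delta_0=0$, the distributions of \cite{KDS} are defined for $k\ge0$ by
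\begin{align*}
E_k&=\pi_*^{-1}(\Delta_k)\,,\\
D_k&=\Span\{\text{projectable vector fields in }E_k\}\,,\\
\Delta_{k+1}&=f_*(D_k)\,.
\end{align*}
Thus $D_k$ is the largest projectable subdistribution of $E_k$. As in \cite{KDS}, we assume throughout:

\smallskip
\noindent\textbf{(R1)} Every $D_k$ and $f_*(D_k)$ has constant dimension near $p$.
\smallskip

The next two lemmas are standard. Their short proofs are given in the appendix.

\begin{lem}\label{lem:basic}
Assume (R1).
\begin{itemize}
\item[a)] The distributions $E_k$, $D_k$, $\Delta_k$ are well defined and involutive, and each of the three sequences is nested. There is an index $\kb$ with $\Delta_0\subsetneq\dots\subsetneq\Delta_{\kb}=\Delta_{\kb+1}=\cdots$.
\item[b)] Let $E\subset E_k$ and $\Delta$ be distributions of constant dimension on $\mathcal{X}\times\mathcal{U}$ and $\mathcal{X}$. If $f_*(E)=\Delta$ on a nonempty open set, then $E\subset D_k$ on this set. For $E=E_k$ it follows that $D_k=E_k$ everywhere.
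\end{itemize}
\end{lem}

\begin{lem}\label{lem:indep}
The differentials of the components of a flat output and of finitely many of its shifts are linearly independent near the equilibrium.
\end{lem}

We can now prove the necessity part of the test \cite[Theorem~9]{KDS} directly, for any number of inputs.

\begin{thm}\label{thm:test}
If the system \eqref{eq:sys} is flat around $p$ and satisfies (R1), then $\dim(\Delta_{\kb})=n$.
\end{thm}

\begin{proof}
Regard the matrices $A_\alpha=\partial_{y_{[\alpha]}}F_x$ and $B_\alpha=\partial_{y_{[\alpha]}}F_u$ as functions of $(x,u,u_{[1]},\dots)$. Shifting the first equation of \eqref{eq:param} gives $f(x,u)=F_x(y_{[1]},\dots,y_{[r]})$. We take differentials and, by Lemma~\ref{lem:indep}, compare the coefficients of $\dd y_{[\alpha]}$:
\begin{equation}
(\partial_xf)A_\alpha+(\partial_uf)B_\alpha=\delta(A_{\alpha-1})\,,\quad \alpha=1,\dots,r\,.\label{eq:key}
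\end{equation}
We claim that for $k=0,\dots,r$ the columns of $A_{r-k}(x,u,u_{[1]},\dots)$ lie in $\Delta_k(x)$.

For $k=0$ this holds because $A_r=0$. Suppose it holds for some $k<r$, and give $(u_{[1]},u_{[2]},\dots)$ a constant value $c$ near the equilibrium. The columns of
\[
\begin{pmatrix}A_{r-k}(x,u,c)\\ B_{r-k}(x,u,c)\end{pmatrix}
\]
are then vector fields in $E_k$. By \eqref{eq:key}, their pushforwards are the columns of $A_{r-k-1}(x^+,c)$, which depend on $(x,u)$ only through $x^+=f(x,u)$. So these vector fields belong to $D_k$, and the columns of $A_{r-k-1}(x^+,c)$ lie in $\Delta_{k+1}(x^+)$. Since $f$ is a submersion and $c$ is arbitrary, $(x^+,c)$ ranges over a neighborhood of the equilibrium. This proves the claim.

Hence $\Delta_r$ contains all columns of $(A_0,\dots,A_{r-1})$. This matrix has rank $n$, because $\dd x=\sum_\alpha A_\alpha\dd y_{[\alpha]}$.
\end{proof}

For a flat system, $f_*(E_{\kb-1})$ is therefore the whole tangent space, and Lemma~\ref{lem:basic}b gives
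\begin{equation}
D_{\kb-1}=E_{\kb-1}\,.\label{eq:last}
\end{equation}

\section{Coordinate Transformations}\label{sec:coord}

From now on, the system is flat and $m=2$. For $k<\kb$ we then have
\begin{equation}
\begin{aligned}
\dim(D_k)&\ge\dim(\Delta_{k+1})\\
&\ge\dim(\Delta_k)+1=\dim(E_k)-1\,,
\end{aligned}\label{eq:codim}
\end{equation}
so $D_k$ has codimension at most one in $E_k$.

We use only state- and input transformations $\hx=\Phi_x(x)$, $\hat u=\Phi_u(x,u)$, and we write $\hx_0$ for the input $\hat u$. By the Frobenius theorem, we can choose a complete set of independent first integrals of $\Delta_{\kb-1}$ and extend it successively to such sets for $\Delta_{\kb-2},\dots,\Delta_0$. By Theorem~\ref{thm:test}, this yields a state $\hx=(\hx_1,\dots,\hx_{\kb})$ with nonempty blocks and
\begin{equation}
\begin{aligned}
\Delta_k&=\Span\{\partial_{\hx_1},\dots,\partial_{\hx_k}\}\,,\\
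E_k&=\Span\{\partial_{\hx_0},\dots,\partial_{\hx_k}\}\,,\quad k=0,\dots,\kb\,.
\end{aligned}\label{eq:adapted}
\end{equation}
We call coordinates with \eqref{eq:adapted} \emph{adapted}. They remain adapted if one component of $\hx_j$ is replaced by a function $g(\hx_j,\dots,\hx_{\kb})$ whose derivative with respect to this component is nonzero at $p$. Such a replacement is an input transformation for $j=0$ and a state transformation for $j\ge1$.

Two distributions that are spanned by coordinate vector fields of the same chart intersect in a distribution of constant dimension. Hence the $D_k$ can be straightened out in adapted coordinates only if the following holds:

\smallskip
\noindent\textbf{(R2)} Every $D_l\cap E_j$ with $j\le l<\kb$ has constant dimension near $p$.
\smallskip

This necessary condition is also sufficient.

\begin{lem}\label{lem:straight}
A flat two-input system \eqref{eq:sys} with (R1) and (R2) has adapted coordinates such that for every $k<\kb$
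\[
D_k=E_k\quad\text{or}\quad D_k=E_k\cap\ker(\dd g)\,,
\]
where $g$ is a component of a block $\hx_j$ with $j\le k$ and $D_j\ne E_j$.
\end{lem}

\begin{proof}
Start with any adapted coordinates. Let $l<\kb$ be the largest index with $D_l\ne E_l$. If there is none, we are done. By the Frobenius theorem and \eqref{eq:codim}, $D_l$ has a first integral $g$ with $D_l=E_l\cap\ker(\dd g)$.

Let $j\le l$ be the smallest index with $E_j(p)\not\subset D_l(p)$. By (R2), $E_i\subset D_l$ holds near $p$ for all $i<j$. So $g$ depends only on $\hx_j,\dots,\hx_{\kb}$, and $\partial_{\hx_j}g\ne0$ at $p$. We introduce $g$ as a component of $\hx_j$. For all $k$ with $j\le k\le l$ we have
\[
D_k\subset E_k\cap\ker(\dd g)\subsetneq E_k\,,
\]
and by \eqref{eq:codim} the first inclusion is an equality.

Now repeat the argument with the largest index $l'<j$ for which $D_{l'}\neq E_{l'}$, and so on. The later replacements affect only blocks with an index below $j$, so $g$ remains a coordinate.
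\end{proof}

\section{Explicit Triangular Form}\label{sec:tri}

\subsection{Triangular Form for Two-Input Systems}

The following is \cite[Theorem~4]{DKS}, with its regularity conditions made explicit.

\begin{thm}\label{thm:main}
Let the system \eqref{eq:sys} with $m=2$ be flat around $p$ and satisfy (R1) and (R2). Then there are adapted coordinates near $p$, and a partition of the components of $(\hx_0,\dots,\hx_{\kb-1})$ into blocks $z_0,\dots,z_{\kb-1}$, such that $z_k$ is selected from $(\hx_0,\dots,\hx_k)$ and
\begin{equation}
D_k=\Span\{\partial_{z_0},\dots,\partial_{z_k}\}\,,\quad k=0,\dots,\kb-1\,.\label{eq:Dz}
\end{equation}
In these coordinates the system reads
\begin{equation}
\begin{aligned}
\hx_{\kb}^+&=f_{\kb}(\hx_{\kb},z_{\kb-1})\\
\hx_{\kb-1}^+&=f_{\kb-1}(\hx_{\kb},z_{\kb-1},z_{\kb-2})\\
&\;\;\vdots\\
\hx_1^+&=f_1(\hx_{\kb},z_{\kb-1},\dots,z_0)
\end{aligned}\label{eq:tri}
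\end{equation}
with
\begin{align}
\hx_k&\subset(z_k,\dots,z_{\kb-1})\,,&&1\le k<\kb\,,\label{eq:xz}\\
\Rank(\partial_{z_{k-1}}f_k)&=\dim(\hx_k)\,,&&1\le k\le\kb\,.\label{eq:rank}
\end{align}
\end{thm}

\begin{proof}
In the coordinates of Lemma~\ref{lem:straight}, every $D_k$ is spanned by coordinate vector fields. Let $z_k$ consist of the coordinates whose vector fields lie in $D_k$ but not in $D_{k-1}$, where $D_{-1}=0$. This gives \eqref{eq:Dz}. Because of $D_k\subset E_k$, the block $z_k$ is selected from $(\hx_0,\dots,\hx_k)$. By \eqref{eq:last}, the blocks exhaust $(\hx_0,\dots,\hx_{\kb-1})$. These two facts imply \eqref{eq:xz}.

The relation $f_*(D_{k-1})=\Delta_k$ now says that $f_{k+1},\dots,f_{\kb}$ do not depend on $z_0,\dots,z_{k-1}$, and that the Jacobian matrix of $(f_1,\dots,f_k)$ with respect to these variables has full row rank. The first statement, for all $k$, is \eqref{eq:tri}. In the rows that belong to $f_k$, only the block $\partial_{z_{k-1}}f_k$ is then nonzero, so the second statement gives \eqref{eq:rank}.
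\end{proof}

\subsection{Triangular Normal Form for Two-Input Systems}

The normal form of \cite[Section~IV-C]{DKS} requires at most one further replacement of a coordinate.

\begin{thm}\label{thm:normal}
Under the assumptions of Theorem~\ref{thm:main}, the coordinates can be chosen such that, in addition, one of the following holds.
\begin{itemize}
\item[a)] All matrices $\partial_{z_{j-1}}f_j$ are square, and $y=\hx_{\kb}$ is a flat output.
\item[b)] They are square except for one index $j=k\ge2$. The corresponding equation is $\hx_k^+=z_{k-1}^2$, where $z_{k-1}=(z_{k-1}^1,z_{k-1}^2)=\hx_{k-1}$, and $y=(\hx_{\kb},z_{k-1}^1)$ is a flat output.
\end{itemize}
\end{thm}

\begin{proof}
The numbers $e_j=\dim(z_{j-1})-\dim(\hx_j)$ are nonnegative by \eqref{eq:rank}, and their sum is $2-\dim(\hx_{\kb})\le1$. So either all of them vanish and $\dim(\hx_{\kb})=2$, or $\dim(\hx_{\kb})=1$ and exactly one of them, $e_k$, equals one.

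In the second case $k\ge2$, since $f_*$ is injective on $E_0$. Moreover,
\begin{align*}
1+\dim(\hx_k)&=\dim(D_{k-1})-\dim(D_{k-2})\\
&\le\dim(E_{k-1})-\dim(\Delta_{k-1})=2\,,
\end{align*}
which forces $\dim(\hx_k)=1$ and $D_{k-1}=E_{k-1}$. Thus $f_*(E_{k-2})$ lies between $\Delta_{k-1}$ and $\Delta_k$, whose dimensions differ by one. It equals $\Delta_{k-1}$ everywhere or $\Delta_k$ on a nonempty open set, and either way Lemma~\ref{lem:basic}b gives $D_{k-2}=E_{k-2}$. Consequently $z_{k-1}=\hx_{k-1}$, and $f_k$ depends only on $\hx_{k-1},\dots,\hx_{\kb}$. By \eqref{eq:rank} we can introduce $f_k$ as a component of $\hx_{k-1}$, say the second. This block contains none of the functions $g$ of Lemma~\ref{lem:straight}, because $D_{k-1}=E_{k-1}$. So the proof of Theorem~\ref{thm:main} still applies, and now $\hx_k^+=z_{k-1}^2$.

To see that $y$ is a flat output, go through $j=\kb,\dots,1$. If $\hx_{\kb},z_{\kb-1},\dots,z_j$ are expressed by $y$ and its shifts, then so are $\hx_j$, by \eqref{eq:xz}, and $\hx_j^+$. If $e_j=0$, the implicit function theorem solves the equations $\hx_j^+=f_j$ for $z_{j-1}$. If $e_j=1$, then $z_{j-1}=(y^2,\hx_j^+)$.
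\end{proof}

\section{Example}\label{sec:ex}

Consider the system
\begin{equation}
\begin{aligned}
x^{4,+}&=x^2+x^4g\,,&\quad x^{2,+}&=u^2\,,\\
x^{3,+}&=g\,,& x^{1,+}&=u^1\,,
\end{aligned}\label{eq:ex}
\end{equation}
with the abbreviation $g=x^1+(u^2)^2$. It is flat around every equilibrium, since $y=(x^3,x^4)$ and its shifts determine $g$, $x^2$, $u^2$, $x^1$ and $u^1$ polynomially, in this order.

The functions $(f,x^3,x^4)$ are coordinates on $\mathcal{X}\times\mathcal{U}$. A vector field $v$ in $\Span\{\partial_{u^1},\partial_{u^2},\partial_{x^1}\}$ satisfies $v(f^3)=v(g)$ and $v(f^4)=x^4v(g)$, so it can be projectable only if $v(g)=0$. This gives
\begin{align*}
D_0&=\Span\{\partial_{u^1}\}\,,\\
D_1&=\Span\{\partial_{u^1},\partial_{u^2}-2u^2\partial_{x^1}\}\,,\\
D_2&=\Span\{\partial_{u^1},\partial_{u^2},\partial_{x^1},\partial_{x^2}\}=E_2\,,
\end{align*}
with $\Delta_1=\Span\{\partial_{x^1}\}$, $\Delta_2=\Span\{\partial_{x^1},\partial_{x^2}\}$ and $\dim(\Delta_3)=4$. Hence (R1) holds everywhere, and the coordinates are adapted with $\hx_1=x^1$, $\hx_2=x^2$, $\hx_3=(x^3,x^4)$.

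At the equilibrium $x_e=(-1,1,0,1)$, $u_e=(-1,1)$, condition (R2) holds as well. The proof of Lemma~\ref{lem:straight} has $l=1$ and $j=0$, and the single input transformation $\hat u^2=g$ straightens out both $D_0$ and $D_1$. The result is the normal form
\[
\begin{aligned}
x^{4,+}&=x^2+x^4\hat u^2\,,&\quad x^{2,+}&=\sqrt{\hat u^2-x^1}\,,\\
x^{3,+}&=\hat u^2\,,& x^{1,+}&=u^1\,,
\end{aligned}
\]
with $z_0=u^1$, $z_1=x^1$ and $z_2=(x^2,\hat u^2)$.

At the origin (R2) fails, since $D_1\cap E_0$ has dimension two for $u^2=0$ and dimension one otherwise. There the system has no representation \eqref{eq:tri}--\eqref{eq:rank} at all, whatever the number and the sizes of the nonempty blocks. Suppose it had one, and let $D_k'$ and $\Delta_k'$ be the distributions that \eqref{eq:Dz} and \eqref{eq:adapted} define in its coordinates. There are at least two state blocks, because $\dim(\hx_1)\le2<n$. By \eqref{eq:tri} and \eqref{eq:rank}, $f_*(D_k')=\Delta_{k+1}'$. Lemma~\ref{lem:basic}b gives $D_0'\subset D_0$, hence $\Delta_1'\subset\Delta_1$, and then $D_1'\subset D_1$. Since $\dim(D_1')\ge\dim(\Delta_2')\ge2$, we get $D_1'=D_1$. So $D_1$ and $E_0$ are both spanned by coordinate vector fields of one chart, which contradicts the jump in the dimension of their intersection.

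\begin{rem}
Condition (R2) enters \cite[Algorithm~2]{DKS} in case (c), where one coefficient of a basis vector field of $D_k$ is normalized to one. For \eqref{eq:ex}, this normalization is a division by $u^2$.
\end{rem}

\section{Conclusion}

For flat two-input systems \eqref{eq:sys}, the triangular normal form follows from two observations. The derivatives of the flat parameterization of the state lie in the distributions $\Delta_k$, which therefore grow to the whole tangent space. Each $D_k$ has codimension at most one in $E_k$, so one first integral straightens out a whole run of consecutive distributions. The argument is local and needs (R1) and (R2). Given (R1), condition (R2) holds exactly at those equilibria where both sequences can be straightened out by state- and input transformations.

\appendix

\subsection{Proof of Lemma \ref{lem:basic}}

a) Suppose that $\Delta_k$ is well defined and involutive. Then so is $E_k$. By (R1), $D_k$ has a basis of projectable vector fields, and their projections span the distribution $\Delta_{k+1}$. The Lie bracket of two of these fields lies in $E_k$ and projects to the bracket of their projections. Hence it lies in $D_k$, and its projection lies in $\Delta_{k+1}$. So both distributions are involutive. Each of the steps $\Delta_k\mapsto E_k\mapsto D_k\mapsto\Delta_{k+1}$ preserves inclusions and equalities. Together with $\Delta_0\subset\Delta_1$, this gives the remaining assertions.

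b) On the open set, $f_*:E\to\Delta$ is surjective and has constant rank. So $E$ is locally spanned by lifts of a basis of $\Delta$ and by a basis of the kernel. All these vector fields are projectable, hence $E\subset D_k$ there. The last assertion follows because the dimensions of $D_k$ and $E_k$ are constant.

\subsection{Proof of Lemma \ref{lem:indep}}

Let $M$ be the real vector space spanned by the differentials $\dd x,\dd u,\dd u_{[1]},\dots$ at the point $(x_e,u_e,u_e,\dots)$. The shift fixes this point, so $\delta(\dd h)=\dd(\delta h)$ makes $M$ a module over the polynomial ring $\mathbb{R}[\delta]$. The $m$ elements $\dd u^j$ are independent over $\mathbb{R}[\delta]$, so $M$ has rank at least $m$. By \eqref{eq:param}, the $m$ elements $\dd y^j$ generate $M$. They are therefore independent over $\mathbb{R}[\delta]$ as well. This means that the $\dd y^j_{[\alpha]}$ are linearly independent at the equilibrium, and any finite number of them remain so nearby.

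\end{document}
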